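# Learning with Kernels on a Sliding Buffer

Claude

*Autonomous unpublished manuscript*

***Abstract*—A batch kernel method can be applied to a data stream by retraining it on the last $n$ examples. We determine what this costs in accuracy when the stream is not i.i.d. For data separable with margin $\gamma$, an online algorithm attains a small mistake rate from the last $O(1/\gamma^2)$ examples. We show that the best batch algorithm needs a buffer of length $\exp(\Theta(1/\gamma))$, whatever its running time. Kernel logistic regression attains this exponent, and its mistake bound also allows label noise and a moving target. The hard margin support vector machine needs length $\exp(\Theta(1/\gamma^2))$.**

**As consequences, the fastest drift that retraining can track is $\exp(-\Theta(1/\gamma))$, against $\Omega(\gamma)$ online. In noise-free kernel regression the optimal squared loss of retraining is $\Theta(1/\log^2 n)$, against $O(1/n)$ online.**

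***Index Terms*—Large margin classifiers, logistic regression, mistake bounds, reproducing kernel Hilbert spaces, sliding windows, tracking.**

## I. Introduction

The simplest way to use a kernel machine on sequential data is to keep a buffer of recent examples and solve a batch problem at every step. Kivinen, Smola, and Williamson [1] motivated their algorithm NORMA by the view that a truly online method is much preferable. Their reasons were mainly computational. They also wanted to know how online performance relates to batch performance, and what a large margin is worth when the target drifts. Here we give the batch algorithm unlimited computation and compare the two approaches on accuracy alone.

### A. Challenges for Buffered Kernel Algorithms

Suppose the data are separable with margin $\gamma=1/B$. On i.i.d. data, a support vector machine (SVM) trained on $n$ examples has expected error at most $B^2/(n+1)$ [2], which matches the online rate. Three difficulties appear on general sequences.

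First, a batch algorithm does not know the order of its examples. We show that this can reduce every such algorithm to guessing until $n$ is about $e^{\pi B/2}$, even for a fixed target without noise.

Second, the usual analyses do not apply. Leave-one-out arguments need exchangeability, and online potential arguments fail because each deletion can undo the progress made on a mistake. We develop a replacement based on Fourier analysis in time. It gives our main result: kernel logistic regression succeeds with a buffer of length $e^{O(B)}$. The optimal exponent is therefore the *square root* of the online mistake bound $B^2$.

Third, the loss function matters. The SVM pays the full $B^2$ in the exponent. The table summarizes the comparison.

| | Online | Best buffer algorithm | Hard margin SVM on a buffer |
|---|---|---|---|
| Recent examples needed for mistake rate $1/20$ | $O(B^2)$ | $e^{\Theta(B)}$ | $e^{\Theta(B^2)}$ |
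| Fastest drift tracked at that rate | $\Omega(1/B)$ | $e^{-\Theta(B)}$ | $e^{-\Theta(B^2)}$ |
| Squared loss, noise-free regression | $O(1/n)$ | $\Theta(1/\ln^2 n)$ | not applicable |

### B. Related Work

The closest work is by Schneider and Vodrahalli [3]. For prediction with experts, they show that a rule depending symmetrically on the last $n$ rounds has constant regret per round. On their sequences every expert is wrong a constant fraction of the time, so the result does not cover separable or nearly separable data.

Helmbold and Long [4] analyze learning from recent examples under drift with independent inputs. Bounds for batch methods on dependent data usually assume mixing [5], [6]. Our upper bounds make no probabilistic assumptions.

We borrow three ideas. The margin in Lemma 7 is the optimal margin for embedding half-intervals, found by Forster, Schmitt, Simon, and Suttorp [7]. Our continuation of that embedding to an infinite sequence is the classical extension of a positive definite Toeplitz matrix [8]. Lemma 9 is a variant of the method of testing a triangular pattern against the Hilbert matrix, as used by Kwapień and Pełczyński [9]. We prove what we need of each.

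### C. Outline of the Paper

Section II defines the setting. Section III gives the lower bound for all buffer algorithms, and Section IV analyzes logistic regression and the SVM. Section V treats drift, regression, and time series. Section VI discusses what remains open. Proofs are in the Appendices.

## II. Batch Learning on a Sliding Buffer

Let $\mathcal H$ be a reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\le1$. For a sequence $S=((x_t,y_t))_{t\ge1}$ with $y_t\in\{\pm1\}$, put $z_t:=y_tk(x_t,\cdot)$. Then $\|z_t\|\le1$ and $y_tf(x_t)=\langle f,z_t\rangle$. Upper bounds hold for every such kernel. Lower bounds use the linear kernel on the unit ball of $\ell_2$. The letter $C$ denotes an absolute constant that may differ between statements.

### A. Risk Functionals

The *buffer* at trial $t>n$ is the multiset $S_t:=\{(x_r,y_r):t-n\le r<t\}$. For a loss $l$, the empirical and regularized risks are

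$$R_{\rm emp}[f,S_t]:=\frac1n\sum_{r=t-n}^{t-1}l(\langle f,z_r\rangle),\qquad R_{{\rm reg},\lambda}[f,S_t]:=R_{\rm emp}[f,S_t]+\frac\lambda2\|f\|^2 .$$

Let $f_t$ minimize the regularized risk. The logistic loss $\psi(u):=\ln(1+e^{-u})$ gives *kernel logistic regression*. The soft margin loss $\max(0,1-u)$ gives the SVM. By the SVM with $\lambda=0$ we mean the hard margin solution, the $f$ of least norm with margin at least 1 on $S_t$. As in the analysis in [1], there is no offset. Trial $t$ is a mistake if $\langle f_t,z_t\rangle\le0$.

### B. Buffer Setting

A *buffer algorithm of length $n$* is any measurable rule that predicts $\hat y_t$ from $S_t$, $x_t$, $t$, and random bits independent of $S$. It need not be efficient or use hypotheses from $\mathcal H$. Its *mistake rate* on $S$ is

$$\limsup_{m\to\infty}\frac1m\sum_{t=n+1}^{n+m}\Pr[\hat y_t\ne y_t].$$

We call $S$ *$(B,\delta)$-separable* if there are $g_t\in\mathcal H$ such that, for all $t$,

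$$\|g_t\|\le B,\qquad\|g_{t+1}-g_t\|\le\delta,\qquad\langle g_t,z_t\rangle\ge1.$$

When $\delta=0$ we say *$B$-separable*.

### C. Online Benchmarks

The Perceptron makes at most $B^2$ mistakes on a $B$-separable sequence [10]. Restarted every $n$ trials, it uses only the last $n$ examples and has mistake rate at most $B^2/n$.

On a $(B,\delta)$-separable sequence, suitably tuned NORMA makes at most $B^2+2B\delta m$ mistakes in $m$ trials. This is [1, Th. 3] with $\mu=X=1$, $K=0$, $D_1=m\delta$, and $D_2=m\delta^2$. Its mistake rate is thus at most $2B\delta$.

## III. Lower Bounds for All Buffer Algorithms

### A. Preview

Let $z_t$ travel around a circle, completing half a turn in $n+1$ trials. The buffer is an arc, and $x_t=\pm z_t$ continues it at one end or the other according to its label. Without the order, the algorithm cannot tell which end is the recent one.

This example needs a moving target. To obtain a fixed one, we superimpose many frequencies so that each half turn has margin of order $1/\ln n$. We then continue the half turn by an isometry that fixes its separator. Within any one buffer, the new sequence looks exactly like the rotating one.

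### B. Basic Lower Bound

For $B\ge2$, define $L_B:=\lfloor e^{\pi(B-2)/2}\rfloor$.

*Theorem 1:* Fix $B\ge2$ and any buffer algorithm of length $n$.

a) On some $B$-separable sequence its mistake rate is at least $\frac12\min\{1,L_B/(n+1)\}$.

b) On some $(1,\pi/(n+1))$-separable sequence its mistake rate is at least $\frac12$.

The proof is in Appendix A. Its inputs are unit vectors. For the Gaussian kernel $e^{-\|x-x'\|^2/2}$, the function $\sqrt e\,\langle g,x\rangle e^{-\|x\|^2/2}$ has norm $\sqrt e\,\|g\|$. Part a) therefore also holds for that kernel, with $\sqrt e\,B$-separable sequences.

## IV. Mistake Bounds for Regularized Risk Minimization

### A. Preview

Take hypotheses $w_1,\dots,w_d$ from within $n$ consecutive trials. Let $a_j$ be the part of the kernel expansion of $w_j$ carried by recently arrived examples. Comparing optimality conditions at two times bounds

$$\langle a_i+a_j,w_j-w_i\rangle-\tfrac12\|w_j-w_i\|^2\tag{1}$$

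from below for all $i<j$, up to terms that telescope. On the other hand, the first term of (1) is antisymmetric in $i$ and $j$. We show that a suitable average of (1) is consequently at most $O(M^2/\ln^2d)$, where $M$ bounds the total weight of the recent coefficients.

For the SVM, the lower bound is a constant and $M\le B^2$. This gives $\ln d=O(B^2)$.

Under the logistic loss, an example sheds weight only by gaining margin. Since newer examples keep taking weight from older ones, the lower bound improves to order $M\ln d$. This gives $\ln d=O(M^{1/3})$, with $M=O(B^2\ln n)$.

### B. Logistic Loss

*Theorem 2:* Let $B\ge1$ and $1/n\le\lambda\le1$, and let $f_t$ be given by kernel logistic regression. Let $I$ be a set of $n$ consecutive trials. Suppose that for each $t\in I$, some $g_t$ with $\|g_t\|\le B$ has empirical soft margin risk at most $\lambda$ on $S_t$. Then

$$\frac1n\bigl|\{t\in I:y_tf_t(x_t)\le2\}\bigr|\le\lambda\exp\Bigl(C\bigl(B^2\ln(e/\lambda)\bigr)^{1/3}\Bigr).\tag{2}$$

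The proof is in Appendices B and C. The bound counts margin errors, and hence also mistakes. The algorithm does not need to know $B$, and the comparators for different buffers may be unrelated. For separable data we take $\lambda=1/n$.

Let $n^*(B,\epsilon)$ be the least $n$ such that, for every kernel, some buffer algorithm of length $n$ has mistake rate at most $\epsilon$ on all $B$-separable sequences.

*Corollary 3:* For $B\ge2$ and $0<\epsilon<1/2$,

$$\frac{L_B}{2\epsilon}-1\le n^*(B,\epsilon)\le\frac1\epsilon\exp\Bigl(C\bigl(B+B^{2/3}\ln^{1/3}(1/\epsilon)\bigr)\Bigr).$$

For large $B$, this gives $\ln n^*=\Theta(B+\ln(1/\epsilon))$ for all such $\epsilon$, and $n^*=e^{\Theta(B)}/\epsilon$ whenever $\epsilon\ge e^{-B}$. The corollaries are proved in Appendix E.

### C. Soft Margin Loss

*Theorem 4:*

a) Let $B\ge1$. If every buffer is separated with margin 1 by a function of norm at most $B$, the hard margin SVM makes at most $e^{23B^2}$ mistakes in any $n$ consecutive trials.

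b) Let $B\ge36$, $n\ge6$, and $0\le\lambda\le1/(3B^2)$. On some $B$-separable sequence, the SVM has mistake rate at least

$$\min\Bigl\{c_\lambda,\ \frac{e^{B^2/50}}{4n}\Bigr\},$$

where $c_0=1/12$ and $c_\lambda=1/(12B^2)$ for $\lambda>0$.

The proof is in Appendix D. Thus, for $e^{CB}\le n\le e^{B^2/50}$, logistic regression has a worst-case mistake rate exponentially small in $B$, while that of the SVM is at least $1/(12B^2)$.

## V. Applications

### A. Nonstationary Targets

A buffer must be short enough to follow the target and long enough to escape Theorem 1a). These requirements conflict unless the drift is exponentially slow.

*Corollary 5:* Let $B\ge2$ and $0<\delta\le1/4$. Every buffer algorithm, of any length, has mistake rate at least $\frac12\min\{1,L_B\delta/\pi\}$ on some $(B,\delta)$-separable sequence. Kernel logistic regression with $n=\lfloor1/(2\delta)\rfloor$ and $\lambda=1/n$ has mistake rate at most

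$$\delta\exp\bigl(C(B^2\ln(1/\delta))^{1/3}\bigr)$$

on every such sequence.

At speed $\delta=\pi/L_B$, NORMA has mistake rate $O(Be^{-\pi B/2})$, while every buffer algorithm can be reduced to guessing. The same argument with Theorem 4 gives the SVM's entry for drift in the table.

### B. Regression

Now let $y_t=g(x_t)$ be real, with $\|g\|\le1$. Define the *loss rate* like the mistake rate, using $E(\hat y_t-y_t)^2$. The online update $f\leftarrow f+(y_t-f(x_t))k(x_t,\cdot)$ reduces $\|f-g\|^2$ by at least the squared error. Restarted from zero every $n$ trials, it has loss rate at most $1/n$.

*Corollary 6:* For $n\ge2$, the optimal loss rate of buffer algorithms of length $n$, in the worst case over kernels and sequences, lies between

$$\Bigl(\sqrt2+\frac2\pi\ln(n+1)\Bigr)^{-2}\quad\text{and}\quad\frac{C}{\ln^2n}.$$

### C. Stationary Time Series

If $S$ is a stationary process, a time-invariant rule has the same error probability on every trial. When their hypotheses hold almost surely, Theorems 2 and 4a) therefore bound the next-step risk after training on $n$ consecutive examples. No mixing is required.

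Conversely, for $n<L_B$ the random sequence used for Theorem 1a) is stationary. Discarding the time order of a noise-free stationary sample can thus raise its sample complexity exponentially.

## VI. Discussion

We have shown that the preference for online algorithms expressed in [1] is justified on grounds of accuracy alone. With the last $n$ examples, an online algorithm handles margins of order $1/\sqrt n$. Retraining handles margins of order $1/\ln n$ at best, and kernel logistic regression reaches that limit.

The hard sequences are tuned to the buffer length. Drawing the length at random after the sequence is fixed, as in [3], avoids them. Our lower bounds also do not apply to methods that weight examples by age or choose which ones to retain.

Two questions remain open. We do not know whether $\pi/2$ is the exact constant in the exponent. Also, for fixed $B$ and $n\to\infty$, we only place the optimal number of mistakes per $n$ trials between $L_B/4$ and $e^{23B^2}$.

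## Appendix A: Proof of Theorem 1

We repeatedly use the fact that two tuples with the same Gram matrix in a Euclidean space are related by an orthogonal map.

*Lemma 7:* For each $L\ge1$ there are unit vectors $u_j$, $j\in\mathbb Z$, and a vector $g$ in a Euclidean space such that:

1) $\langle u_i,u_j\rangle$ depends only on $|i-j|$, and $u_{j+L}=-u_j$;
2) $\langle g,u_j\rangle=1$ for $1\le j\le L$;
3) $\Gamma_L:=\|g\|$ satisfies $1\le\Gamma_L\le\sqrt2+\frac2\pi\ln L$.

*Proof:* For $1\le l\le L$, put

$$\omega_l=\frac{(2l-1)\pi}L,\qquad\Gamma=\frac1L\sum_{l=1}^L\frac1{\sin(\omega_l/2)},\qquad c_l=\frac1{L\Gamma\sin(\omega_l/2)}.$$

Let $u_j=(\sqrt{c_l}\,e^{\mathrm ij\omega_l})_l\in\mathbb C^L=\mathbb R^{2L}$. These are unit vectors satisfying 1).

The weights $c_l$ are symmetric under $\omega\mapsto2\pi-\omega$, so the Gram matrix of $u_1,\dots,u_L$ is $G_{ij}=\sum_lc_le^{\mathrm i(i-j)\omega_l}$. It has orthonormal eigenvectors $(e^{\mathrm ij\omega_l}/\sqrt L)_j$ with eigenvalues $Lc_l$. The all-ones vector has squared component $1/(L\sin^2(\omega_l/2))$ along the $l$th eigenvector. Hence the least norm solution of 2) has $\|g\|^2=\mathbf 1^\top G^{-1}\mathbf 1=\Gamma^2$.

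Clearly $\Gamma\ge1$, with equality for $L=1$. For $L\ge2$, the two extreme terms of $\Gamma$ contribute $2/(L\sin(\pi/2L))\le\sqrt2$. By convexity of $1/\sin$, the others contribute at most

$$\frac1\pi\int_{\pi/L}^{\pi-\pi/L}\frac{d\theta}{\sin\theta}=\frac2\pi\ln\cot\frac\pi{2L}\le\frac2\pi\ln L.\qquad\blacksquare$$

Given unit vectors $\zeta_t\in\mathbb R^D$, call trial $t$ *reversible* if some orthogonal map $J$ permutes the multiset $\{\zeta_{t-n},\dots,\zeta_{t-1}\}$ and sends $\zeta_t$ to $-\zeta_t$.

*Lemma 8:* Let $O$ be a Haar distributed orthogonal matrix, let the $y_t$ be independent uniform signs, and put $x_t=y_tO\zeta_t$. On a reversible trial, $y_t$ is independent of $(S_t,x_t)$.

*Proof:* Write $J\zeta_r=\zeta_{\sigma(r)}$ for a permutation $\sigma$ of the buffer indices. Replace $O$ by $OJ$, each buffer label $y_r$ by $y_{\sigma(r)}$, and $y_t$ by $-y_t$. This preserves the joint distribution. It leaves $S_t$ and $x_t$ unchanged and reverses $y_t$. ∎

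*Proof of Theorem 1:* For a), apply Lemma 7 with $L=\min\{n+1,L_B\}$. The tuples $(g,u_1,\dots,u_{L-1})$ and $(g,u_2,\dots,u_L)$ have the same Gram matrix. So some orthogonal $P$ has $Pg=g$ and $Pu_j=u_{j+1}$ for $1\le j<L$.

Put $v_i=P^{i-1}u_1$. Then $\langle g,v_i\rangle=1$ for all $i$, and any $L$ consecutive $v_i$ are an isometric image of $u_1,\dots,u_L$.

Add a unit vector $e$ orthogonal to all of these vectors. In each period of $n+1$ trials, let the first $L$ values of $\zeta_t$ be the next $L$ vectors $v_i$, and let the rest be $e$. Generate $S$ as in Lemma 8. The target $O(g+e)$ has margin 1 on every example, and its norm is $\sqrt{\Gamma_L^2+1}\le\Gamma_L+\frac12\le B$.

When $\zeta_t=v_i$ and $t>n$, the preceding $n$ vectors are $v_{i-L+1},\dots,v_{i-1}$ and copies of $e$. The tuples

$$(u_1,\dots,u_{L-1},u_L)\quad\text{and}\quad(u_{L-1},\dots,u_1,u_0)\tag{3}$$

have the same Gram matrix, and $u_0=-u_L$. Such a trial is therefore reversible, and the algorithm errs on it with probability at least $1/2$. These trials have density $L/(n+1)$. By the reverse Fatou lemma, the expected mistake rate is at least $L/(2(n+1))$. Some realization of $S$ has at least that rate.

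For b), let $\zeta_t$ be the unit vector in the plane at angle $\pi t/(n+1)$, and take $g_t=O\zeta_t$. These vectors have property 1) of Lemma 7 with $L=n+1$. By (3), every trial is reversible. ∎

## Appendix B: An Inequality for Sequences in Hilbert Space

Both upper bounds rest on the following lemma.

*Lemma 9:* For each $\kappa\ge1$ there is a probability distribution $(q_h)_{h\ge1}$ with

$$q_h\le\frac4{\kappa h},\qquad\bar h:=\sum_hhq_h\le\frac{2e^\kappa}{\kappa^2}\tag{4}$$

and the following property. For $1\le j\le d$, let $a_j,w_j\in\mathcal H$ and $b_j\in\mathbb R$ satisfy $\|a_j\|\le A$ and $\|a_j\|\|w_j\|+\frac12\|w_j\|^2+|b_j|\le E$. Define

$$D_{ij}:=\langle a_i+a_j,w_j-w_i\rangle-\tfrac12\|w_j-w_i\|^2-(b_j-b_i).$$

Then

$$\sum_{1\le i<j\le d}q_{j-i}D_{ij}\le\frac{32A^2d}{\kappa^2}+2\bar hE.\tag{5}$$

*Proof:* Put

$$q_h=\frac1{Zh}\int_0^{e^\kappa}\Bigl(\frac y{1+y}\Bigr)^h\frac{dy}y,\qquad Z=\int_0^{e^\kappa}\ln(1+y)\frac{dy}y\ge\frac{\kappa^2}2.$$

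The logarithmic series gives $\sum_hq_h=1$, and the geometric series gives $\bar h=e^\kappa/Z$. The integral defining $q_h$ is at most $\ln(1+e^\kappa)\le2\kappa$. This proves (4).

Let $s(\omega)=\sum_hq_h\sin h\omega$ and $c(\omega)=\sum_hq_h(1-\cos h\omega)$. We claim that

$$s(\omega)^2\le\frac{32}{\kappa^2}\,c(\omega).\tag{6}$$

With $\xi=1-e^{\mathrm i\omega}$, the logarithmic series gives

$$c-\mathrm is=\frac1Z\int_0^{e^\kappa}\ln(1+y\xi)\frac{dy}y.$$

Since $\operatorname{Re}\xi\ge0$, we have $|\arg(1+y\xi)|\le\arctan(y|\xi|)$ and $|1+y\xi|^2\ge1+y^2|\xi|^2$. Hence $Z|s|\le\Phi(X)$ and $Zc\ge\Psi(X)$, where $X=e^\kappa|\xi|$ and

$$\Phi(X)=\int_0^X\frac{\arctan x}x\,dx,\qquad\Psi(X)=\int_0^X\frac{\ln(1+x^2)}{2x}\,dx.$$

The product $\Phi(x)\arctan x$ is at most $x^2$ for $x\le1$, and at most $\frac\pi2(1+\frac\pi2\ln x)$ for $x\ge1$. In both cases it is at most $4\ln(1+x^2)$. Thus $(\Phi^2)'\le16\Psi'$, so $\Phi^2\le16\Psi$ and $s^2\le16c/Z$. This proves (6).

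Extend $a_j,w_j,b_j$ by zero to all $j\in\mathbb Z$. For each $h$,

$$\sum_{i\in\mathbb Z}D_{i,i+h}=\sum_i\langle a_i,w_{i+h}-w_{i-h}\rangle-\frac12\sum_i\|w_{i+h}-w_i\|^2.$$

Let $\hat a,\hat w$ be the Fourier series of the two vector sequences. Parseval's identity, (6), and completing the square give

$$\sum_hq_h\sum_{i\in\mathbb Z}D_{i,i+h}\le\int_{-\pi}^{\pi}\bigl(2|s|\|\hat a\|\|\hat w\|-c\|\hat w\|^2\bigr)\frac{d\omega}{2\pi}\le\frac{32}{\kappa^2}\sum_j\|a_j\|^2.$$

For each $h$, at most $2h$ pairs $(i,i+h)$ have exactly one index in $\{1,\dots,d\}$. Each has $D_{i,i+h}\ge-E$. Pairs with no index in that range contribute zero. Removing both kinds gives (5). ∎

## Appendix C: Proof of Theorem 2

Put $\tau=\lambda n\ge1$ and $\phi(u)=-\psi'(u)=1/(1+e^u)$. Then $f_t$ minimizes

$$F_t(f)=\frac12\|f\|^2+\frac1\tau\sum_{r=t-n}^{t-1}\psi(\langle f,z_r\rangle),$$

so $f_t=\sum_{r=t-n}^{t-1}\alpha_t(r)z_r$ with $\alpha_t(r)=\phi(\langle f_t,z_r\rangle)/\tau$.

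*1) Size of the solution:* Let $\beta=\ln(e/\lambda)\ge1$ and $Q=4B^2\beta$. Since $\psi$ is decreasing and 1-Lipschitz, and $\psi(\beta)\le\lambda$, we have $\psi(\beta u)\le\lambda+\beta\max(0,1-u)$. For $t\in I$ it follows that

$$F_t(f_t)\le F_t(\beta g_t)\le\tfrac12B^2\beta^2+1+\beta\le\tfrac52B^2\beta^2\le Q^2/6.\tag{7}$$

In particular, $\|f_t\|\le\sqrt5B\beta\le Q$. Using $1\le u+\max(0,1-u)$ and $\alpha_t(r)\le1/\tau$, we also get

$$\sum_r\alpha_t(r)\le\langle g_t,f_t\rangle+1\le Q.\tag{8}$$

*2) Old and recent examples:* For $s\le t$ in $I$, the examples $s,\dots,t-1$ all lie in $S_t$. Define their weight, their part of the expansion, and their loss by

$$\mu(s,t)=\sum_{r=s}^{t-1}\alpha_t(r),\qquad a(s,t)=\sum_{r=s}^{t-1}\alpha_t(r)z_r,\qquad\ell(s,t)=\frac1\tau\sum_{r=s}^{t-1}\psi(\langle f_t,z_r\rangle).$$

Let $\rho(s,t)=F_t(f_t)-\ell(s,t)$. Then $\|a(s,t)\|\le\mu(s,t)$, and both $\ell$ and $\rho$ lie in $[0,Q^2/6]$. We claim that for $s\le t\le t'$ in $I$,

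$$\langle a(s,t'),f_{t'}-f_t\rangle\ge\tfrac12\|f_{t'}-f_t\|^2+\rho(s,t')-\rho(s,t).\tag{9}$$

To see this, let $G_t$ be $F_t$ with the terms $r\ge s$ removed. Old examples only leave the buffer, so $G_t\ge G_{t'}$. Also, $G_{t'}$ is 1-strongly convex with gradient $a(s,t')$ at $f_{t'}$. Hence

$$\rho(s,t)=G_t(f_t)\ge G_{t'}(f_t)\ge\rho(s,t')+\langle a(s,t'),f_t-f_{t'}\rangle+\tfrac12\|f_t-f_{t'}\|^2,$$

which is (9).

For the recent examples we use the following inequality, valid for all real $u,u'$ and $H\ge1$:

$$\phi(u)(u'-u)\ge\phi(u)\ln H-(H-1)\phi(u')+\psi(u)-\psi(u').\tag{10}$$

It follows by combining the convexity bound $\psi(u'-\ln H)\ge\psi(u)-\phi(u)(u'-\ln H-u)$ with

$$\psi(u'-\ln H)-\psi(u')=\ln\bigl(1+(H-1)\phi(u')\bigr)\le(H-1)\phi(u').$$

*3) Chains:* Call trials $t_0<\dots<t_d$ in $I$ an *$M$-chain* if $\mu(t_{j-1},t_j)\ge M$ for $1\le j\le d$. A single trial counts as a chain.

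*Lemma 10:* Let $1\le M\le Q$. If an $M$-chain has $\mu(t_0,t_j)\le2M$ for all $j$, then

$$d+1\le Q^2\exp(128+21M^{1/3}).$$

*Proof:* We apply Lemma 9 with $\kappa=128+21M^{1/3}$ and

$$w_j=f_{t_j},\qquad a_j=a(t_0,t_j),\qquad b_j=\rho(t_0,t_j)-\ell(t_0,t_j).$$

By (7), we may take $A=2M$ and $E=3Q^2$.

For $1\le i<j$, let $\nu_{ij}=\sum_{r=t_{i-1}}^{t_i-1}\alpha_{t_j}(r)$. Then $\sum_{i<j}\nu_{ij}\le2M$ for each $j$. Sum (10) over $t_0\le r<t_i$, with $u=\langle w_i,z_r\rangle$ and $u'=\langle w_j,z_r\rangle$. Take $H=j-i$ when $r\ge t_{i-1}$, and $H=1$ otherwise. Dividing by $\tau$ and using $\psi\ge0$ gives

$$\langle a_i,w_j-w_i\rangle\ge M\ln(j-i)-(j-i)\nu_{ij}+\ell(t_0,t_i)-\ell(t_0,t_j).$$

Adding (9) for $(s,t,t')=(t_0,t_i,t_j)$ yields

$$D_{ij}\ge M\ln(j-i)-(j-i)\nu_{ij}.\tag{11}$$

Suppose that $d\ge6Q^2\bar h$, so in particular $d\ge4\bar h$. By (4), the values $h\le e^{\kappa/16}$ have total probability at most $\frac4\kappa(1+\frac\kappa{16})\le\frac12$. Therefore

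$$\sum_{i<j}q_{j-i}\ln(j-i)\ge\frac\kappa{16}\sum_{h>e^{\kappa/16}}q_h(d-h)\ge\frac\kappa{16}\Bigl(\frac d2-\bar h\Bigr)\ge\frac{\kappa d}{64}.$$

Again by (4),

$$\sum_{i<j}q_{j-i}(j-i)\nu_{ij}\le\frac{8Md}\kappa\le Md.$$

Combining these estimates with (5) and (11), and dividing by $Md$, gives

$$\frac\kappa{64}-2\le\frac{128M}{\kappa^2}.$$

The left side equals $\frac{21}{64}M^{1/3}$. The right side is less than $\frac{128}{441}M^{1/3}$, which is a contradiction. Hence $d<6Q^2\bar h\le12Q^2e^\kappa/\kappa^2$, and the claim follows. ∎

*4) Doubling the weight:* Let $K(M)$ be the largest number of trials in an $M$-chain. By (8), $K(M)=1$ for $M>Q$.

Split a longest $M$-chain greedily into consecutive groups. A group starting at $s$ ends just before the first later member $t$ with $\mu(s,t)\ge2M$, and that $t$ starts the next group. The starting points form a $2M$-chain, and Lemma 10 applies to each group. So for $1\le M\le Q$,

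$$K(M)\le K(2M)\,Q^2\exp(128+21M^{1/3}).$$

Applying this to $M=1,2,4,\dots$ and summing a geometric series gives

$$\ln K(1)\le102\,Q^{1/3}+(1+\log_2Q)(128+2\ln Q)=O(Q^{1/3}).\tag{12}$$

*5) Counting margin errors:* Group the trials $t\in I$ with $\langle f_t,z_t\rangle\le2$ by the same greedy rule, now with threshold 1. There are at most $K(1)$ groups. Within a group starting at $s$, every member has $\mu(s,t)<1$. Divide the group into at most $Q^2$ classes according to $\lfloor\rho(s,t)\rfloor$.

Let $t'$ be the last member of a class and $t$ any other member. By (9), $x=\|f_{t'}-f_t\|$ satisfies $x^2/2\le x+1$, so $x<3$. Thus $\langle f_{t'},z_t\rangle\le5$, and

$$\alpha_{t'}(t)\ge\frac{\phi(5)}\tau\ge\frac1{150\tau}.$$

These coefficients sum to at most $\mu(s,t')<1$. The class therefore has at most $150\tau+1\le151\tau$ members.

In total there are at most $151\tau Q^2K(1)$ margin errors. By (12), this is $\lambda n\exp(O(Q^{1/3}))$, which proves (2). ∎

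## Appendix D: Proof of Theorem 4

*Part a):* Let $t_1<\dots<t_d$ be the mistakes within $n$ consecutive trials, and put $w_j=f_{t_j}$. By the optimality conditions, $w_j$ is a nonnegative combination of buffer vectors on which it has margin exactly 1. Its coefficients therefore sum to $\|w_j\|^2\le B^2$. Let $c_j$ be the part of this combination with indices $r\ge t_1$.

Fix $i<j$. The examples $t_1,\dots,t_i$ lie in $S_{t_j}$, so $w_j$ has margin at least 1 on them. This gives $\langle c_i,w_j-w_i\rangle\ge0$. Since $t_i$ was a mistake, it also gives $\|w_j-w_i\|\ge1$.

The examples of $S_{t_j}$ with $r<t_1$ lie in $S_{t_i}$. Hence $\langle w_j-c_j,w_i-w_j\rangle\ge0$, that is,

$$2\langle c_j,w_j-w_i\rangle\ge\|w_j-w_i\|^2+\|w_j\|^2-\|w_i\|^2.$$

With $a_j=2c_j$ and $b_j=\|w_j\|^2$, we conclude that $D_{ij}\ge\frac12$. Apply Lemma 9 with $A=2B^2$, $E=4B^3$, and $\kappa=23B^2$. Since $\sum_{i<j}q_{j-i}\ge d-\bar h$, we get

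$$\frac{d-\bar h}2\le\frac d4+8B^3\bar h.$$

Thus $d\le34B^3\bar h\le e^{23B^2}$.

*Part b):* Put $N=B^2/2$, $\tau=\lambda n$, $p=\max\{1,\lceil\tau\rceil\}$, and $R=\max\{1,\lceil N\tau\rceil\}$. The assumptions give $p\le R\le\min\{B^2p,n/3\}$. Apply Lemma 7 with

$$L=\min\bigl\{\lfloor n/(3R)\rfloor,\lfloor e^{B^2/50}\rfloor\bigr\}.$$

Since $B\ge36$, we have $\Gamma_L\le\sqrt2+B^2/(25\pi)\le N/36$.

Let $T$ be an orthogonal map with $Tu_j=u_{j+1}$ for all $j$. Define $h_i=(T^{i-L}g+T^{i-1-L}g)/(2\Gamma_L)$. These vectors have a common norm, at most 1, and

$$\langle h_i,u_j\rangle=\operatorname{sgn}(i-j)/\Gamma_L\qquad(1\le i,j\le L),$$

where $\operatorname{sgn}0=0$. Take new orthonormal directions $e_0,\dots,e_L$ and set

$$w_j=ce_0+h_j+4e_j,\qquad z_j^\pm=\frac{w_j}N\pm\frac{u_j}2,\qquad v_j=\frac{e_0}c-\frac{e_j}2.$$

Choose $c>0$ so that $\|w_j\|^2=N$; then $N-17\le c^2\le N$. The vectors $z_j^\pm$ and $v_j$ have norm less than 1. The target $(N/c)e_0$ has norm at most $B$, and has margin at least 1 on these vectors and on $e_0$.

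Since $\|w_i-w_j\|^2\le36$, we have $\langle w_i,w_j\rangle\ge N-18$. Using $18/N\le1/(2\Gamma_L)$, we find that $w_j$ has:

- margin exactly 1 on $z_j^+$ and $z_j^-$;
- margin at least 1 on $z_i^+$ for $i<j$, on $z_i^-$ for $i>j$, on $v_i$ for $i\ne j$, and on $e_0$;
- margin $-1$ on $v_j$.

Define a sequence of period $2n$ with all labels $+1$. For $1\le j\le L$, present

- $z_j^-$ at times $2jR+1,\dots,(2j+1)R$;
- $z_j^+$ at times $n+(2j-2)R+1,\dots,n+(2j-1)R$;
- $v_j$ at the $p$ times immediately after the copies of $z_j^+$.

Present $e_0$ at all other times. The schedule fits because $(2L+1)R\le n$.

When $v_j$ is presented, the buffer contains all $R$ copies of both $z_j^+$ and $z_j^-$, and at most $p-1$ copies of $v_j$. All its other vectors have margin at least 1 under $w_j$.

Divide the SVM objective by $\lambda$ if $\lambda>0$, and first omit the terms for $v_j$. The identity $w_j=\frac N2(z_j^+ +z_j^-)$ verifies the optimality conditions at $w_j$, because each copy gets coefficient $N/(2R)$, which is at most $1/\tau$ when $\tau>0$.

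The omitted terms, if any, form a convex function with Lipschitz constant at most $(p-1)/\tau\le1$. By strong convexity, restoring them moves the minimizer by at most 1. So $\langle f_t,v_j\rangle\le-1+\|v_j\|<0$, and every presentation of $v_j$ is a mistake. The mistake rate is at least

$$\frac{Lp}{2n}\ge\min\Bigl\{\frac p{12R},\ \frac{e^{B^2/50}}{4n}\Bigr\}.$$

Finally, $p/R\ge1/B^2$, and $p=R=1$ when $\lambda=0$. ∎

## Appendix E: Proofs of the Corollaries

*Proof of Corollary 3:* The lower bound follows from Theorem 1a). For the upper bound, let $x=\ln(1/\epsilon)$, $y=C'(B+B^{2/3}x^{1/3})$, and $n=\lceil e^{x+y}\rceil$. Then

$$\bigl(B^2\ln(en)\bigr)^{1/3}\le(2B^2)^{1/3}+(B^2x)^{1/3}+(B^2y)^{1/3}\le\Bigl(\frac1{C'}+\frac1{C'^{2/3}}\Bigr)y.$$

For a large enough constant $C'$, the bound (2) with $\lambda=1/n$ is at most $e^y/n\le\epsilon$. ∎

*Proof of Corollary 5:* For the lower bound, use Theorem 1b) if $n+1\ge\pi/\delta$, and Theorem 1a) otherwise. For the upper bound, every buffer vector satisfies $\langle g_t,z_r\rangle\ge1-n\delta\ge\frac12$. Theorem 2 therefore applies with comparators $2g_t$ and norm bound $2B$. It remains to note that $1/n\le4\delta$ and $\ln(en)\le2\ln(1/\delta)$. ∎

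*Proof of Corollary 6:* We may assume that predictions are clipped to $[-1,1]$. For the lower bound, use the construction for Theorem 1a) with $L=n+1$, target $Og/\Gamma_L$, and labels divided by $\Gamma_L$. The vector $e$ never occurs, and every trial is reversible. By Lemma 8, each expected squared error is at least $\Gamma_L^{-2}$. The reverse Fatou lemma again yields a fixed sequence.

For the upper bound, let $0<\varepsilon\le1$. Replace example $t$ by the two vectors

$$z_t^\pm=\tfrac13\bigl(\pm k(x_t,\cdot),\ \varepsilon\mp y_t\bigr)$$

in the unit ball of $\mathcal H\oplus\mathbb R$. The vector $(3/\varepsilon)(g,1)$ has margin 1 on both and norm at most $5/\varepsilon$. Run logistic regression on the doubled sequence with buffer length $2n$ and $\lambda=1/(2n)$. Its hypothesis $(f,c)$ just before pair $t$ depends only on $S_t$. Predict $f(x_t)/c$, clipped, if $c>0$, and predict 0 otherwise.

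If $(f,c)$ has positive margin on both $z_t^\pm$, then $|f(x_t)-cy_t|<c\varepsilon$, so the error is below $\varepsilon$. Otherwise the pair contains a margin error in the sense of (2). Indeed, one step changes the objective $F$ by a 2-Lipschitz function, and so moves its minimizer by at most 2.

By Theorem 2, the fraction of pairs containing a margin error is at most

$$\frac1n\exp\Bigl(C\bigl(25\varepsilon^{-2}\ln(2en)\bigr)^{1/3}\Bigr).$$

This is at most $n^{-1/2}$ for $\varepsilon=C'/\ln n$ with $C'$ large enough. The loss rate is then at most $\varepsilon^2+4n^{-1/2}=O(1/\ln^2n)$. If $C'/\ln n>1$, predicting 0 suffices. ∎
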